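\documentclass[reqno, 12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\vol}{vol}

\title[Scan Statistics by Two-Colorings]{A Two-Coloring Proof of the Closed Forms for the Continuous Scan Statistics $P_c(N-1;N,w)$, $P_c(3;N,w)$, and $P(3;N,w)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62E15, 62G30, 60D05, 05A19}
\keywords{Scan statistics, Circular spacings, Two-colorings, Hard rods, Abel's identity}

\begin{document}

\begin{abstract}
Yuan recently found closed forms for the circular scan probabilities $P_c(N-1;N,w)$ and $P_c(3;N,w)$ and the linear scan probability $P(3;N,w)$ of $N$ independent uniform points. We give a short elementary proof of all three formulae, for every $N\ge 3$ and every window width $w>0$. We count the ways of coloring points on a circle with two colors so that nearby points receive different colors, and subtract the same count with the colors exchanged after one turn. This gives the two circular formulae, and one differentiation gives the linear formula. The only integral that has to be evaluated is the volume of a simplex.
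\end{abstract}

\maketitle

\section{Introduction}

Take $N\ge3$ independent uniform points in $[0,1]$, listed in increasing order as $X_{(1)},\dots,X_{(N)}$. The shortest interval containing $k$ of them has length $W(k)=\min_{1\le i\le N-k+1}(X_{(i+k-1)}-X_{(i)})$. On the circle of length one, put $X_{(i+N)}=X_{(i)}+1$, and let $W_c(k)$ be the same minimum taken over $1\le i\le N$. In the notation of \cite{GNW,Yuan}, the linear and circular scan probabilities for a window of width $w>0$ are $P(k;N,w)=\mathbb P(W(k)\le w)$ and $P_c(k;N,w)=\mathbb P(W_c(k)\le w)$.

The circular probabilities also describe random coverings. For $w<1$, the number $1-P_c(N-1;N,w)$ is the chance that $N$ random arcs of length $1-w$ cover the circle twice. Single covering is the problem solved by Stevens \cite{Stevens}.

Among earlier exact results are the formula of Naus \cite{Naus} for $k>(N+1)/2$ and the computation of $P(3;N,w)$ for small $N$ by van Elteren and Gerrits \cite{EG}. For general parameters, Huntington and Naus \cite{HN} gave a sum of determinants based on the theorem of Karlin and McGregor \cite{KM}, and Huffer and Lin \cite{HL} gave a recursive algorithm. The closest work is that of Yuan \cite{Yuan}, to whom the three formulae proved here are due. Yuan's derivation uses a bilateral Laplace transform to turn a convolution recursion into a Riccati equation. It then solves that equation, applies inclusion--exclusion, inverts the transform, and extracts coefficients by Lagrange inversion.

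We replace these steps by a count of two-colorings. A colored configuration is a pair of configurations of separated points, and their volumes are given by the classical hard-rod formula (see \cite{Tonks}). The products of two powers in the final formulae are the volumes of such pairs, up to an application of Abel's identity when $k=N-1$. The isolated term $(2-Nw)^{N-1}$ in $P_c(3;N,w)$ comes from a single configuration on a circle of twice the length.

Several of the ideas have precedents. The coloring argument was suggested by the exchange of tails for intersecting paths \cite{KM}, in the cylindric form of Gessel and Krattenthaler \cite{GK}. Combining periodic and antiperiodic boundary conditions is familiar from Kasteleyn's treatment of dimers on a torus \cite{Kasteleyn}, which Johnston \cite{Johnston} adapted to volumes of interlacing configurations. Opening the circle at an extreme spacing, which we do in infinitesimal form, appears in \cite[Section 4]{Yuan}. The proof uses no result from these papers.

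Section 2 expresses the probabilities as volumes. Section 3 counts colorings, and Section 4 applies the counts to the two circular problems. Section 5 passes from the circle to the interval. Section 6 records the resulting closed forms.

\section{Spacings and Separated Configurations}

On the hyperplane $H_L=\{x\in\mathbb R^N:\sum x_i=L\}$, let $\vol$ be the measure $(N-1)!\,dx_1\cdots dx_{N-1}$. The simplex $\Delta_L=\{x\in H_L:x_i\ge0\}$ then has volume $L^{N-1}$. Indices of $x$ are read modulo $N$, and a condition involving $i$ is imposed for every $i$ unless a range is given.

A configuration of $N$ labeled points on a circle of length $L$ is determined by the position of the first point, the cyclic order, and the vector $x$ of gaps read from the first point. Hence, for a function $f$ of the gaps,
\begin{equation}\label{gaps}
\int_{(\mathbb R/L\mathbb Z)^N} f=L\int_{\Delta_L}f\,d\vol .
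\end{equation}
The complement of $N-2$ consecutive gaps is a pair of adjacent gaps, so
\begin{equation}\label{defA}
1-P_c(N-1;N,w)=\vol\{x\in\Delta_1: x_i+x_{i+1}<1-w\}.
\end{equation}
Likewise $1-P_c(3;N,w)=V_N(1,w)$, where
\begin{equation}\label{defB}
V_N(L,w)=\vol\{x\in\Delta_L: x_i+x_{i+1}>w\}.
\end{equation}
On the interval there are $N+1$ gaps, including the two at the ends. Thus $1-P(3;N,w)$ is $N!$ times the measure, in the coordinates $x_1,\dots,x_N$, of the set
\begin{equation}\label{defC}
\Big\{x\in[0,\infty)^{N+1}:\ \sum x_i=1,\quad x_i+x_{i+1}>w\ \text{ for } 2\le i\le N-1\Big\}.
\end{equation}
Adding up the constraints on adjacent gaps shows that the three events are empty unless, respectively,
\begin{equation}\label{ranges}
w<1-\frac2N,\qquad w<\frac2N,\qquad w<\frac2{N-2}.
\end{equation}

Write $a_+^j=a^j$ if $a>0$, and $a_+^j=0$ otherwise. For $M,d>0$, the configurations of $m$ labeled points on a circle of length $M$ whose gaps all exceed $d$ have measure
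\begin{equation}\label{rods}
S_m(M)=M(M-md)_+^{m-1}.
\end{equation}
For $m\ge1$, this follows from \eqref{gaps} for $m$ points on subtracting $d$ from each gap. For $m=0$ the formula gives $1$, as it should.

\section{Periodic and Antiperiodic Two-Colorings}

Fix $M$ and $d$ with $0<Nd<2M$. Unroll a configuration of $N$ points on $\mathbb R/M\mathbb Z$ into an increasing sequence $(s_i)_{i\in\mathbb Z}$ with $s_{i+N}=s_i+M$. We ignore the null set on which two terms coincide or differ by exactly $d$.

Call a gap $y_i=s_{i+1}-s_i$ \emph{long} if it exceeds $d$. The long gaps cut the sequence into \emph{clusters}; if there is no long gap, the whole sequence is one cluster. Call the sequence \emph{sparse} if its gap vector lies in
\[
\Sigma=\{y\in\Delta_M: y_i+y_{i+1}>d\}.
\]
A coloring $c:\mathbb Z\to\{\pm1\}$ of the points $s_i$ is \emph{proper} if any two points of the same color are more than $d$ apart. Among three consecutive points, two share a color. In a sparse sequence, only neighbors can be within distance $d$. Therefore
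\begin{equation}\label{proper}
c\text{ is proper}\iff s\text{ is sparse and }c\text{ alternates along each cluster}.
\end{equation}

Let $C$ be the number of proper colorings that are periodic, meaning $c_{i+N}=c_i$. Let $C_0$ be the number of these for which $c_1+\dots+c_N$ is divisible by $3$. Let $\widetilde C$ be the number of proper colorings that are antiperiodic, meaning $c_{i+N}=-c_i$. All three numbers vanish outside $\Sigma$. On $\Sigma$ there are two cases.

Suppose first that there is a long gap. The $N$ points following it consist of whole clusters, say $e$ of even size and $o$ of odd size, with $o\equiv N\pmod2$. Each of these clusters can be colored in two ways, and either boundary condition then determines the remaining colors. Hence $C=\widetilde C=2^{e+o}$. The colors in an even cluster add up to $0$, while the two colorings of an odd cluster have sums $1$ and $-1$. Summing over proper periodic colorings, we get $\sum_c\zeta^{c_1+\dots+c_N}=2^e(\zeta+\zeta^{-1})^o$. Adding this over the three cube roots of unity $\zeta$ gives
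\[
3C_0=2^{e+o}+2(-1)^N2^e .
\]

If there is no long gap, only the two alternating colorings are proper. Then $(C,C_0,\widetilde C)$ equals $(2,2,0)$ for even $N$ and $(0,0,2)$ for odd $N$.

In both cases we have, on $\Sigma$,
\begin{equation}\label{pointwise}
C-\widetilde C=2(-1)^N\,\mathbf 1\{\text{no long gap}\},\qquad 3C_0-\widetilde C=2(-1)^N\mu,
\end{equation}
where
\begin{equation}\label{mu}
\mu=\begin{cases}
2^e&\text{if there is a long gap},\\
3&\text{if there is none and $N$ is even},\\
1&\text{if there is none and $N$ is odd}.
\end{cases}
\end{equation}

We now integrate over $(\mathbb R/M\mathbb Z)^N$. A periodic coloring splits the labeled points into $m$ positive and $m'=N-m$ negative ones, and its color sum is $m-m'$. It is proper when each class, taken alone, has all gaps larger than $d$. These colorings therefore contribute $\binom Nm S_m(M)S_{m'}(M)$.

An antiperiodic coloring chooses, for each labeled point, which of its two lifts to $\mathbb R/2M\mathbb Z$ is positive. The negative points are the positive ones translated by $M$, so the coloring is proper exactly when the $N$ chosen lifts have all gaps larger than $d$. As the configuration and the coloring vary, the chosen lifts run once through $(\mathbb R/2M\mathbb Z)^N$. Hence $\int\widetilde C=S_N(2M)$.

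By \eqref{gaps}, the identities \eqref{pointwise} become
\begin{align}
\vol\{y\in\Sigma:y_i<d\}&=\frac{(-1)^N}{2M}\Bigg[\sum_{m+m'=N}\binom Nm S_m(M)S_{m'}(M)-S_N(2M)\Bigg],\label{I1}\\
\int_\Sigma\mu\,d\vol&=\frac{(-1)^N}{2M}\Bigg[3\sum_{\substack{m+m'=N\\ 3\mid m-m'}}\binom Nm S_m(M)S_{m'}(M)-S_N(2M)\Bigg].\label{I3}
\end{align}

\section{Circular Chains and Sorting}

We begin with $k=N-1$. Let $w<1-2/N$, and take $d=1-w$ and $M=Nd-1$, so that $0<Nd<2M$. The substitution $y_i=d-x_i$ turns the conditions in \eqref{defA} into $y\in H_M$, $y_i\le d$ and $y_i+y_{i+1}>d$. These force $y_i>0$, so $1-P_c(N-1;N,w)$ equals \eqref{I1}.

To shorten that expression, put $A_m(M)=M(M-md)^{m-1}$, with $A_0=1$. Abel's identity states that
\[
\sum_{m+m'=N}\binom Nm A_m(M)A_{m'}(M)-A_N(2M)=0.
\]
It also follows from \eqref{I1}: when $Nd<M$, a long gap must exist and no power is truncated, so the polynomial on the left vanishes on an open set of pairs $(M,d)$.

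Subtract Abel's identity from the bracket in \eqref{I1}. What remains is minus the sum of the terms $\binom Nm A_m(M)A_{m'}(M)$ with $md\ge M$ or $m'd\ge M$. These two cases are symmetric, and they exclude each other because $Nd<2M$. The second says that $md\le1$. Hence
\begin{equation}\label{A}
1-P_c(N-1;N,w)=\frac{(-1)^{N-1}}{M}\sum_{p=0}^{\lfloor1/d\rfloor}\binom Np A_p(M)A_{N-p}(M).
\end{equation}

We turn to $k=3$. Let $0<Nw<2L$, and now take $d=w/3$ and $M=L-Nd$, so that again $0<Nd<2M$. We claim that
\begin{equation}\label{sort}
V_N(L,w)=\int_\Sigma\mu\,d\vol .
\end{equation}
Regard the numbers $x_i-d$ as the increments $t_{i+1}-t_i$ of a sequence with $t_{i+N}=t_i+M$, defined up to translation. Apart from a null set, the conditions in \eqref{defB} read
\begin{equation}\label{adm}
t_{i+1}>t_i-d,\qquad t_{i+2}>t_i+d .
\end{equation}
They give $t_{i+2}>t_i$ and $t_{i+3}>t_i$, and hence $t_j>t_i$ whenever $j\ge i+2$. The inversions of $t$ therefore form an $N$-periodic set $D$ of disjoint pairs $\{i,i+1\}$. Exchanging the terms in each pair sorts $t$ into an increasing sequence $s$.

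Conversely, take any increasing $s$ with $s_{i+N}=s_i+M$ and any $N$-periodic set $D$ of disjoint neighboring pairs. The same exchanges produce a sequence $t$ whose inversions are exactly the pairs in $D$. For fixed $D$, they act on increments as an affine involution of $H_M$, which preserves volume. So it suffices to show that the number of $D$ for which $t$ satisfies \eqref{adm} is $\mu$ if $s$ is sparse, and $0$ otherwise.

The first condition in \eqref{adm} says that each pair in $D$ lies within a cluster of $s$. Since $t_{i+2}>t_i$, the second says that giving the point $t_i$ the color $(-1)^i$ is a proper coloring. In this coloring, $s_j$ has color $-(-1)^j$ if $j$ belongs to a pair in $D$, and color $(-1)^j$ otherwise. By \eqref{proper}, the two conditions hold exactly when \emph{$s$ is sparse and each cluster is either untouched by $D$ or partitioned into pairs of $D$}.

A finite cluster has one partition into neighboring pairs if its size is even, and none if its size is odd. The infinite cluster has two, and they are $N$-periodic exactly when $N$ is even. The number of choices for $D$ is thus \eqref{mu}, which proves \eqref{sort}.

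It remains to substitute into \eqref{I3}. The condition $3\mid m-m'$ means that $m=3p-N$ and $m'=2N-3p$ for an integer $p$, and then
\[
M-md=L-pw,\qquad M-m'd=L-(N-p)w.
\]
Also $3M=3L-Nw$ and $2M-Nd=2L-Nw$. The terms with indices $p$ and $N-p$ are equal, and $L-(N-p)w>0$ for $p\ge N/2$. Consequently, for $0<Nw<2L$,
\begin{equation}\label{B}
\begin{aligned}
V_N(L,w)&=(-1)^{N-1}\Bigg[(2L-Nw)^{N-1}\\
&\quad-(3L-Nw)\sideset{}{'}\sum_{p\ge N/2}\binom N{3p-N}(L-pw)_+^{3p-N-1}\big(L-(N-p)w\big)^{2N-3p-1}\Bigg].
\end{aligned}
\end{equation}
Here and below, the prime halves the term $p=N/2$ when $N$ is even, and $\binom Nj=0$ unless $j\in\{0,1,\dots,N\}$.

\section{Linear Chains and Differentiation}

Let $0<w<2/(N-2)$, and put $n=N+2$ and $L=1+2w$, so that $0<nw<2L$. Consider the polytope whose volume is $V_n(L,w)$. On its section $x_n=0$ we have $x_1>w$ and $x_{N+1}>w$, which makes the constraints on $x_1+x_2$ and $x_N+x_{N+1}$ redundant. Subtracting $w$ from $x_1$ and $x_{N+1}$ identifies this section with the set \eqref{defC}.

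By dominated convergence, the measure of the section $x_n=h$ is continuous as $h\downarrow0$. The part of the polytope where $x_n<\varepsilon$ therefore has volume
\[
\frac{(n-1)!}{N!}\big(1-P(3;N,w)\big)\,\varepsilon+o(\varepsilon).
\]
By cyclic symmetry the same holds for each of the $n$ coordinates, and any two of these parts overlap in volume $O(\varepsilon^2)$. The rest of the polytope has volume $V_n(L-n\varepsilon,w-2\varepsilon)$, as one sees by subtracting $\varepsilon$ from every coordinate. Letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{derivative}
1-P(3;N,w)=\frac{(\mathcal DV_n)(1+2w,w)}{n(n-1)},\qquad \mathcal D=n\frac{\partial}{\partial L}+2\frac{\partial}{\partial w}.
\end{equation}

Apply $\mathcal D$ to \eqref{B}, with $n$ in place of $N$. It annihilates $(2L-nw)^{n-1}$. For $p\ge N/2$, the summand with index $p+1$, together with its prefactor, is $-\binom nm\gamma\,\alpha_+^{m-1}\beta^{m'-1}$, where
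\begin{gather*}
m=3p-N+1,\qquad m'=n-m=2N-3p+1,\\
\alpha=L-(p+1)w,\qquad \beta=L-(N+1-p)w,\qquad \gamma=3L-nw .
\end{gather*}
This term is continuously differentiable, since $\beta>0$ and $m\ge3$, and its derivative vanishes where $\alpha\le0$. We have
\[
\mathcal D\gamma=m+m',\qquad \mathcal D\beta=-\mathcal D\alpha=2p-N,\qquad (2p-N)\gamma=m\beta-m'\alpha .
\]
For $\alpha>0$ the product rule gives
\begin{align*}
\mathcal D\big(\gamma\alpha^{m-1}\beta^{m'-1}\big)
&=\alpha^{m-2}\beta^{m'-2}\Big[(m+m')\alpha\beta+(m\beta-m'\alpha)\big((m'-1)\alpha-(m-1)\beta\big)\Big]\\
&=-\alpha^{m-2}\beta^{m'-2}\Big[m(m-1)\beta^2-2mm'\alpha\beta+m'(m'-1)\alpha^2\Big].
\end{align*}
Multiplying by $-\binom nm/(n(n-1))$ and using \eqref{derivative}, we conclude that
\begin{equation}\label{C}
\begin{aligned}
1-P(3;N,w)=(-1)^{N-1}\sideset{}{'}\sum_{p\ge N/2}\Bigg[&\binom N{m-2}\alpha_+^{m-2}\beta^{m'}-2\binom N{m-1}\alpha_+^{m-1}\beta^{m'-1}\\
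&+\binom Nm\alpha_+^{m}\beta^{m'-2}\Bigg],
\end{aligned}
\end{equation}
where now $\alpha=1-(p-1)w$ and $\beta=1-(N-p-1)w$.

\section{The Three Closed-Form Distributions}

Equations \eqref{A}, \eqref{B} and \eqref{C} give the formulae (6.4)--(6.6) of \cite{Yuan}, which we now write out. Throughout, $N\ge3$ and $w>0$. Outside the range stated for each formula, the corresponding scan probability equals $1$, by \eqref{ranges}.

In \eqref{A} we have $d=1-w$, $M=Nd-1$, $M-pd=(N-p)d-1$ and $M-(N-p)d=pd-1$. Thus, for $w<1-\frac2N$,
\begin{equation}
\begin{aligned}
&1-P_c(N-1;N,w)\\
&=\sum_{p=0}^{\lfloor\frac1{1-w}\rfloor}\binom Np\big(1-N(1-w)\big)\big(1-p(1-w)\big)^{N-p-1}\big(1-(N-p)(1-w)\big)^{p-1}.
\end{aligned}
\end{equation}

In \eqref{B} set $L=1$. For $p>N/2$ the truncated power has a positive exponent, so the truncation amounts to requiring $p\le1/w$. Thus, for $w<\frac2N$,
\begin{equation}
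\begin{aligned}
1-P_c(3;N,w)&=(-1)^{N-1}\Bigg[(2-Nw)^{N-1}+\frac12\binom N{\frac N2}(Nw-3)\Big(1-\frac N2w\Big)^{N-2}\\
&\quad+\sum_{p=\lceil\frac{N+1}2\rceil}^{\lfloor\frac1w\rfloor}(Nw-3)\binom N{3p-N}(1-pw)^{3p-N-1}\big(1-(N-p)w\big)^{2N-3p-1}\Bigg].
\end{aligned}
\end{equation}

In \eqref{C} the truncation amounts to requiring $p\le1/w+1$. When $N$ is even, the halved term $p=N/2$ has $\alpha=\beta>0$ and equals
\[
\Bigg[\binom N{\frac N2-1}-\binom N{\frac N2}\Bigg]\alpha^N=-\frac2{N+2}\binom N{\frac N2}\alpha^N.
\]
Thus, for $w<\frac2{N-2}$,
\begin{equation}
\begin{aligned}
&1-P(3;N,w)\\
&=(-1)^{N-1}\Bigg[-\frac2{N+2}\binom N{\frac N2}\Big(1-\Big(\frac N2-1\Big)w\Big)^N\\
&\quad+\sum_{p=\lceil\frac{N+1}2\rceil}^{\lfloor\frac1w\rfloor+1}\Bigg(\binom N{3p-N-1}\big(1-(p-1)w\big)^{3p-N-1}\big(1-(N-p-1)w\big)^{2N-3p+1}\\
&\qquad-2\binom N{3p-N}\big(1-(p-1)w\big)^{3p-N}\big(1-(N-p-1)w\big)^{2N-3p}\\
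&\qquad+\binom N{3p-N+1}\big(1-(p-1)w\big)^{3p-N+1}\big(1-(N-p-1)w\big)^{2N-3p-1}\Bigg)\Bigg].
\end{aligned}
\end{equation}

\end{document}
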